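\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bm}{\boldsymbol}
\newcommand{\cm}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Tk}{\mathcal{T}(\bm{k})}
\newcommand{\un}{\bm{\iota}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Critical Widths of Compact Autoregressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
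The sample complexity guarantee for the linear Tucker autoregressive net concerns a global minimizer, whereas the net is trained by local search. We determine how wide the net must be for its population loss to have no spurious local minimizer among the weight tensors it can represent. The data follow a stable Gaussian autoregression with Tucker ranks at most $(r,r,r)$, where $r\geq40$. The net has widths $k_1,k_2,k_3\geq r$, with $k_2$ convolutions across series and $k_3$ along lags. There are no spurious minimizers if $k_2\geq2r$ \emph{and} $k_3\geq2r^2$, and they can occur whenever $k_2<2r$ or $k_3\leq r^2/20$. If a spectral condition number of the process is below three, there are none if $k_2\geq2r$ \emph{or} $k_3\geq2r^2$. When $k_2<2r$ and $k_3\leq r^2/20$, they occur even for processes arbitrarily close to white noise, and can miss almost all of the predictable variation. The threshold $2r$ is thus exact, and the threshold $r^2$ is sharp up to a constant. The spurious minimizers are strict and persist in the empirical loss for all large samples.
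\end{abstract}

\section{Introduction}

Autoregressive networks forecast $N$ time series from their last $P$ values. A fully connected linear network needs $N^2P$ weights for this task, which is often more than the data can support. \citet{wang2019} arranged these weights in an $N\times N\times P$ tensor with Tucker ranks $(r_1,r_2,r_3)$. The resulting linear Tucker autoregressive (LTAR) net applies $r_2$ convolutions across series, $r_3$ convolutions along lags, and a bottleneck of size $r_1$. They bounded the squared error of the least squares estimator by a multiple of $(r_1r_2r_3+Nr_1+Nr_2+Pr_3)/T$, where $T$ is the sample size.

This estimator is the global minimizer of a nonconvex loss, while the net is fitted by gradient descent. It is natural to ask whether the guarantee extends to local minimizers and, if it does not, how many extra channels remove the bad ones. The question is already open with infinitely many samples, and this paper answers it in that setting.

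For matrix models the corresponding theory is well developed. The linear network with a single bottleneck, which is the main benchmark for the LTAR net, has no spurious local minima \citep{baldi1989}. The same holds in matrix sensing under restricted isometry \citep{bhojanapalli2016}. For positive semidefinite matrices of rank $r$ and a loss with condition number $\kappa$, \citet{zhang2022} showed that a search rank $k\geq r$ suffices when $\kappa<1+2\sqrt{k/r}$. In particular, no widening is needed when $\kappa<3$.

For Tucker models, the global results we know of concern the unweighted squared error. \citet{frandsen2020} proved that a regularized objective for exact Tucker decomposition has no spurious local minima. \citet{furman2026} proved that critical points of full Tucker rank are global minima for tree tensor networks with a representable target. In tensor regression, gradient methods are known to converge from a good initial value \citep{han2022,qin2025}, and \citet{wang2022} developed alternating algorithms for the autoregressive model. These works do not describe the landscape of an autoregression. Its loss is weighted by the covariance of the lagged series, and that covariance is generated by the very tensor being estimated.

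This paper makes three contributions, all for stable Gaussian autoregressions. Local minimizers refer to the population loss on the set of tensors with Tucker ranks at most the widths $(k_1,k_2,k_3)$, where $k_i\geq r_i$.

1. We show that every local minimizer uses at most $r_1+r_2$ linear combinations of the series. Consequently $k_2\geq r_1+r_2$ removes all spurious minimizers if a spectral condition number $\kappa$ is below $1+2\sqrt{k_3/r_3}$. If also $k_3\geq r_1(r_1+r_2)$, no condition on $\kappa$ is needed.

2. For ranks at most $(r,r,r)$ with $r\geq40$, we show that one channel fewer is not enough, however weak the dependence. For all $k_2\leq2r-1$ and $k_3\leq r^2/20$, we construct a process with $\kappa$ arbitrarily close to one and a strict local minimizer that is almost as bad as predicting zero.

3. For the same ranks, we show that the condition on $\kappa$ is sharp up to a constant when $k_3\leq r^2/20$. Without a bound on $\kappa$, both convolutional layers must be widened.

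Section 2 states the results, Section 3 describes the constructions, and Section 4 concludes. The proofs are in the Appendix.

\section{Landscape of the Linear Autoregressive Network}

\subsection{Preliminaries and Background}

\subsubsection{Notation}
Vectors, matrices and tensors are written as $\bm a$, $\bm A$ and $\cm A$, and $\un_j$ is a coordinate vector. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\F$. The mode-$i$ unfolding $\cm W_{(i)}$, the mode product $\times_i$ and the outer product $\circ$ are as in \citet{kolda2009}. The $l$th \emph{slice} of $\cm W\in\R^{N\times N\times P}$ is $\bm W_l=\cm W(l,\cdot,\cdot)\in\R^{N\times P}$. Its rows are indexed by series and its columns by lags.

\subsubsection{Tucker decomposition}
The \emph{mode-$i$ space} of $\cm W$ is the column space of $\cm W_{(i)}$, and its dimension is $\rank_i(\cm W)$. The mode-2 space is spanned by the columns of all slices, and the mode-3 space by their rows. An LTAR net with widths $\bm k=(k_1,k_2,k_3)$ has weight tensor
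\begin{equation}\label{eq:factor}
\cm W=\cm G\times_1\bm U_1\times_2\bm U_2\times_3\bm U_3,\qquad \cm G\in\R^{k_1\times k_2\times k_3}.
\end{equation}
It represents exactly the closed set $\Tk=\{\cm W:\rank_i(\cm W)\leq k_i,\ i=1,2,3\}$.

\subsection{Population Loss}

Let $\bm y_t\in\R^N$ be the stationary solution of
\[
\bm y_t=\bm A_1\bm y_{t-1}+\cdots+\bm A_P\bm y_{t-P}+\bm e_t,
\]
and define the true tensor by $\cm W^0(\cdot,\cdot,j)=\bm A_j$. Put $\mathcal A(\zeta)=\bm I-\sum_j\bm A_j\zeta^j$. Every process in this paper satisfies the two conditions of \citet{wang2019}.

\begin{condition}\label{c1}
$\det\mathcal A(\zeta)\neq0$ for $|\zeta|\leq1$.
\end{condition}

\begin{condition}\label{c2}
The innovations $\bm e_t$ are independent $N(\bm0,\bm\Sigma)$ vectors with $\bm\Sigma$ positive definite, and $\bm e_t$ is independent of $\bm y_{t-1},\bm y_{t-2},\dots$
\end{condition}

Let $\bm X_t=(\bm y_{t-1},\dots,\bm y_{t-P})$. The net predicts series $l$ by $\langle\bm W_l,\bm X_t\rangle$. Its expected squared error is $\operatorname{tr}\bm\Sigma+\Loss(\cm W)$, where
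\[
\Loss(\cm W)=\|\cm W-\cm W^0\|_\Gamma^2,\qquad \|\bm\Delta\|_\Gamma^2=\sum_{l=1}^N\E\langle\bm\Delta_l,\bm X_t\rangle^2,
\]
and $\bm\Gamma$ denotes the covariance operator of $\bm X_t$. The \emph{residual tensor} $\cm R$ at $\cm W$ has slices $\bm R_l=\E[\langle\bm W^0_l-\bm W_l,\bm X_t\rangle\bm X_t]$. Thus
\begin{equation}\label{eq:expand}
\Loss(\cm W+\bm\Delta)-\Loss(\cm W)=\|\bm\Delta\|_\Gamma^2-2\langle\cm R,\bm\Delta\rangle.
\end{equation}

\begin{definition}
Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathcal A^*(\zeta)\mathcal A(\zeta)$ over $|\zeta|=1$. The spectral condition number of the process is
\[
\kappa=\frac{\lambda_{\max}(\bm\Sigma)\,\mu_{\max}}{\lambda_{\min}(\bm\Sigma)\,\mu_{\min}}.
\]
\end{definition}

The eigenvalues of $\bm\Gamma$ lie between $\lambda_{\min}(\bm\Sigma)/\mu_{\max}$ and $\lambda_{\max}(\bm\Sigma)/\mu_{\min}$ \citep[Section 2]{basu2015}. Hence the condition number of $\bm\Gamma$ is at most $\kappa$.

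\begin{definition}
A spurious minimizer is a local minimizer of $\Loss$ on $\Tk$ other than $\cm W^0$. It is strict if it is the only minimizer in some neighborhood in $\Tk$.
\end{definition}

By continuity, every factorization \eqref{eq:factor} of a spurious minimizer is a local minimizer in the weights $(\cm G,\bm U_1,\bm U_2,\bm U_3)$. No continuous reparametrization of the net can remove it. A parametrization can, however, create further local minimizers of its own \citep{levin2024}.

\subsection{Critical Width Analysis}

We begin with widths that suffice. They do not depend on $N$ or $P$.

\begin{theorem}\label{thm:upper}
Suppose that Conditions \ref{c1}--\ref{c2} hold and that $\rank_i(\cm W^0)\leq r_i\leq k_i$ for positive integers $r_i$. There is no spurious minimizer in any of the following cases:
\begin{itemize}
\item[(a)] $k_2\geq r_1+r_2$ and $\kappa<1+2\sqrt{k_3/r_3}$;
\item[(b)] $k_3\geq r_1k_2$ and $\kappa<1+2\sqrt{k_2/r_2}$;
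\item[(c)] $k_2\geq r_1+r_2$ and $k_3\geq r_1(r_1+r_2)$.
\end{itemize}
Moreover, if $k_1>r_1$ and both inequalities in (c) are strict, then every local minimizer in the weights at which $\bm U_1,\bm U_2,\bm U_3$ have full column rank represents $\cm W^0$.
\end{theorem}

The main result shows that the width $r_1+r_2$ cannot be lowered in general, even if the dependence is arbitrarily weak and the lag layer is quadratically wide. In the next two theorems, $N$ and $P$ are chosen as part of the construction.

\begin{theorem}\label{thm:weak}
Let $r\geq40$, $k_1\geq r$, $r\leq k_2\leq2r-1$, $r\leq k_3\leq r^2/20$ and $0<\epsilon<1$. There is a process satisfying Conditions \ref{c1}--\ref{c2}, with Tucker ranks at most $(r,r,r)$, $\bm\Sigma=\bm I$ and $\kappa\leq1+\epsilon$, that has a strict spurious minimizer $\cm W$ with
\[
\|\cm W\|_\F\leq\epsilon\|\cm W^0\|_\F\qquad\text{and}\qquad\Loss(\cm W)\geq(1-\epsilon)\Loss(\bm0).
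\]
\end{theorem}

Under stronger dependence, neither convolutional layer can make up for the other.

\begin{theorem}\label{thm:strong}
Let $k_1,k_2,k_3\geq r$. In each of the following cases, some process satisfying Conditions \ref{c1}--\ref{c2} with Tucker ranks at most $(r,r,r)$ has a strict spurious minimizer:
\begin{itemize}
\item[(a)] $r\geq40$ and $k_3\leq r^2/20$;
\item[(b)] $r\geq3$, $k_2\leq2r-1$ and $k_3\geq2r$.
\end{itemize}
In case (a), the process can be chosen with $\kappa\leq35\sqrt{k_3/r}$.
\end{theorem}

Table \ref{tab} combines the three theorems. They also show that, when $k_2\geq2r$ and $\kappa$ is bounded by $\kappa_0$, the required lag width is of order $\min(\kappa_0^2r,r^2)$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & $r\leq k_3\leq r^2/20$ & $k_3\geq2r^2$\\
\midrule
$r\leq k_2\leq2r-1$ & occur with $\kappa$ arbitrarily near $1$ & none if $\kappa<3$;\\
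 & & occur for some $\kappa$\\[1mm]
$k_2\geq2r$ & none if $\kappa<1+2\sqrt{k_3/r}$; & none\\
 & occur with $\kappa\leq35\sqrt{k_3/r}$ & \\
\bottomrule
\end{tabular}
\caption{Spurious minimizers for Tucker ranks at most $(r,r,r)$, with $k_1\geq r\geq40$.}
\label{tab}
\end{table}

These minimizers do not disappear when the population loss is replaced by the training loss $\Loss_T(\cm W)=T^{-1}\sum_{t=1}^T\|\bm y_t-\cm W_{(1)}\operatorname{vec}(\bm X_t)\|_2^2$.

\begin{corollary}\label{cor}
Under Conditions \ref{c1}--\ref{c2}, let $\cm W$ be a strict spurious minimizer. Almost surely, $\Loss_T$ has a local minimizer $\widetilde{\cm W}_T$ on $\Tk$ for all large $T$, and $\widetilde{\cm W}_T\to\cm W$. For each such $T$ and each neighborhood of $\widetilde{\cm W}_T$, there is a nonempty open set of initial weights from which gradient flow on $\Loss_T$ keeps the weight tensor in that neighborhood forever.
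\end{corollary}

\begin{remark}
In Theorem \ref{thm:weak}, the relative error of $\widetilde{\cm W}_T$ has a limit of at least $1-\epsilon$. The error bound of \citet[Theorem 1]{wang2019} therefore cannot be extended to all local minimizers. Likewise, the absence of spurious minima for the unweighted Tucker loss does not survive arbitrarily weak serial dependence.
\end{remark}

\begin{remark}
When $\kappa<3$, the population landscape can be repaired cheaply. Widths $(r,2r,r)$ suffice by Theorem \ref{thm:upper}(a), and they use at most twice as many parameters as widths $(r,r,r)$.
\end{remark}

\section{Construction of Spurious Minimizers}

From now on, scalar series are named by letters, such as $f(t)$. The symbol $e$ in an equation stands for the innovation of that series at time $t$. A series without an equation is white noise and is called an \emph{input}; the others are \emph{outputs}. All innovations are independent and have variance one unless stated otherwise. In each construction the series can be ordered so that every $\bm A_j$ is strictly triangular. Hence $\det\mathcal A\equiv1$ and Condition \ref{c1} holds.

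\subsection{An Example with Five Series}

Take $P=8$, inputs $f,c_1,c_2$, and outputs
\[
z_0(t)=sf(t-1)+\delta c_1(t-2)+\delta c_2(t-4)+e,\qquad z_1(t)=sf(t-5)+e.
\]
The Tucker ranks are $(2,3,4)$. The best predictor that ignores $f$ is
\begin{align*}
\widehat z_0(t)&=\delta c_1(t-2)+\delta c_2(t-4),\\
\widehat z_1(t)&=\frac{s^2}{1+s^2}\{z_0(t-4)-\delta c_1(t-6)-\delta c_2(t-8)\}.
\end{align*}
It uses $z_0$ as a leading indicator of $z_1$ and corrects this indicator with two further lags. Its ranks are again $(2,3,4)$, so it occupies every channel of a correctly specified net.

To improve it, one must turn a series channel towards $f$ and, at the same time, turn a lag channel towards lag 1 or 5. But each weak weight shares its series or its lag with a strong weight $\delta$, and disturbing the strong weights costs more than is gained. Lemma \ref{lem:anchor} makes this precise. It applies with $I=\{c_1,c_2\}$ and $J=\{2,4\}$, since the residual tensor has just two nonzero entries, each at most $s$, in row $f$ at lags 1 and 5. For $\delta=1/4$ and $s=1/100$, the left side of \eqref{eq:anchor} is below $1/5$ and the right side is above $1/2$. The predictor is therefore a strict spurious minimizer.

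\subsection{Weakly Dependent Processes}\label{sec:weak}

For Theorem \ref{thm:weak}, the predictor that ignores $f$ must use \emph{every} other series and quadratically many lags. Fix integers
\begin{equation}\label{eq:params}
H\geq q\geq3,\qquad n\geq0,\qquad q\leq m\leq(q-2)H,\qquad1\leq v\leq m.
\end{equation}
Put $g=n+3$, $P=(H+1)g-1$, and $\tau_i=(H+1-i)g$ for $1\leq i\leq q$. Choose distinct pairs $(j_l,h_l)\in\{1,\dots,q-2\}\times\{1,\dots,H\}$ for $1\leq l\leq m$. The inputs are $f$, $b_1,\dots,b_H$, $c_2,\dots,c_{n+1}$ and $d_1,\dots,d_v$. For positive $\eta,\delta,s$ and $1\leq l\leq m$, the outputs are
\begin{equation}\label{eq:weak}
\begin{split}
w(t)&=\eta f(t-1)+e,\\
z_0(t)&=sf(t-1)+\delta\sum_{j=1}^Hb_j(t-jg)+\delta\sum_{a=2}^{n+1}c_a(t-a)+e,\\
z_l(t)&=\delta b_{j_l}(t-h_lg)+1_{\{l\leq v\}}\delta d_l(t-P)+1_{\{l\leq q\}}s^2f(t-1-\tau_l)+e.
\end{split}
\end{equation}

Here $w$ and $z_0$ are leading indicators of $z_1,\dots,z_q$. Removing the $c$-terms from past values of $z_0$ takes $nq$ new lags. Some of the $b$-terms lie more than $P$ steps back and can only be estimated through the series $z_l$. This brings all the outputs into the predictor.

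\subsection{Strongly Dependent Processes}\label{sec:strong}

For Theorem \ref{thm:strong}(a), put $p=\lfloor r/4\rfloor$, $n=\lceil k_3/p\rceil$, $\ell_a=(n+a)p$ and $P=\ell_1+k_3-1$. The inputs $c_1,\dots,c_n$ have variance $\omega=2\sqrt n$, and the outputs are
\begin{equation}\label{eq:stronga}
f(t)=\frac1{\sqrt n}\sum_{a=1}^nc_a(t-\ell_a)+e,\qquad z_i(t)=sf(t-i)+e\quad(1\leq i<p).
\end{equation}
The spurious minimizer predicts $z_i$ from the many causes of $f$ instead of from $f$ itself.

For Theorem \ref{thm:strong}(b), write $k_2=m+n$ with $2\leq m\leq r$ and $1\leq n\leq r-1$, and put $P=2r$. The inputs are $f,c_1,\dots,c_n$, and the outputs are
\begin{equation}\label{eq:strongb}
\begin{split}
z_i(t)&=2r\,f(t-P+i)+1_{\{i=m-1\}}c_1(t-P)+e\qquad(1\leq i<m),\\
z_m(t)&=sf(t-P)+\sum_{a=1}^nc_a(t-P+a)+e.
\end{split}
\end{equation}
The series $z_m$ is then multiplied by a large constant, so that its prediction error dominates the loss.

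\section{Conclusion and Discussion}

The widths needed to represent an autoregression do not suffice to exclude spurious minimizers. For stable Gaussian processes with ranks at most $(r,r,r)$ and $r\geq40$, the series layer needs exactly $2r$ channels and the lag layer needs order $r^2$. When $\kappa<3$, widening either one of them is enough.

Three questions remain. First, our bounds on the lag width differ by a factor of 40. Secondly, the constructions are worst cases, and their basins of attraction may be small. We do not estimate the probability that a standard initialization enters them. Finally, Theorem \ref{thm:upper} concerns the population loss, and it does not exclude further local minimizers created by sampling noise.

\appendix
\section{Technical Proofs}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:confine}, a local minimizer $\cm W$ lies in the subspace $E_1\otimes F\otimes\R^P$, where $\dim E_1\leq r_1$ and $\dim F\leq r_1+r_2$. This subspace contains $\cm W^0$. On any subspace, the form $\|\cdot\|_\Gamma^2$ has condition number at most $\kappa$.

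In case (a), every tensor in $E_1\otimes F\otimes\R^P$ with $\rank_3\leq k_3$ belongs to $\Tk$. So $\cm W$ is a local minimizer over these tensors. Choose orthonormal bases of $E_1$ and $F$, and apply Lemma \ref{lem:matrix} to the mode-3 unfolding. This gives $\cm W=\cm W^0$.

In case (b), every tensor in $E_1\otimes\R^N\otimes\R^P$ with $\rank_2\leq k_2$ has $\rank_3\leq r_1k_2\leq k_3$. Apply Lemma \ref{lem:matrix} to the mode-2 unfolding. In case (c), all of $E_1\otimes F\otimes\R^P$ lies in $\Tk$, and $\Loss$ is strictly convex on it.

For the last assertion we add a missing direction, as in \citet{frandsen2020}. Lemma \ref{lem:confine} and the full column ranks give $\rank_i(\cm G)=\rank_i(\cm W)<k_i$. Choose unit vectors $\bm g_i$ with $\cm G\times_i\bm g_i^\top=\bm0$. Replacing each $\bm U_i$ by $\bm U_i+\bm a_i\bm g_i^\top$ leaves $\cm W$ unchanged, so for small $\bm a_i$ the new weights are also a local minimizer. Differentiating with respect to the core in the direction $\bm g_1\circ\bm g_2\circ\bm g_3$ gives
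\[
\langle\cm R,(\bm U_1\bm g_1+\bm a_1)\circ(\bm U_2\bm g_2+\bm a_2)\circ(\bm U_3\bm g_3+\bm a_3)\rangle=0.
\]
A trilinear form that vanishes on an open set is zero. Hence $\cm R=\bm0$ and $\cm W=\cm W^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Consider the process \eqref{eq:weak}. Counting its outputs, inputs and lags gives
\begin{equation}\label{eq:trueranks}
\rank_1(\cm W^0)\leq m+2,\quad\rank_2(\cm W^0)\leq H+n+v+1,\quad\rank_3(\cm W^0)\leq H+n+q+2.
\end{equation}
Call a variable \emph{visible} if it is an entry of $\bm X_t$ outside row $f$. Let $\cm W$ be the best linear predictor of $\bm y_t$ from the visible variables. We fix $\eta$ and $\delta$ and show that, for all small $s>0$,
\begin{equation}\label{eq:fakeranks}
\rank_2(\cm W)=m+2+H+n+v,\qquad\rank_3(\cm W)=H+n(q+1)+1,
\end{equation}
and that Lemma \ref{lem:anchor} applies to $\cm W$.

\medskip\noindent\emph{Step 1: support.}
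For an output $o$ and $1\leq\tau\leq P$, let $\tilde o(t-\tau)$ be $o(t-\tau)$ minus the visible terms on the right side of its equation. The variables $\tilde o(t-\tau)$ and the series $f$ are jointly independent of the visible inputs. Each slice of $\cm W$ is therefore a sum of two parts. The first is the slice of $\cm W^0$ with row $f$ set to zero. The second is the regression of the $f$-term of that equation on the variables $\tilde o(t-\tau)$. Since $f(t-1)$ is independent of all visible variables, the second part vanishes except in slices $z_1,\dots,z_q$.

The variable $\tilde o(t-\tau)$ involves only its own innovation and the inputs $b_j$, $f$, $c_a$ and $d_l$ at lags congruent modulo $g$ to $\tau$, $\tau+1$, $\tau+a$ and $\tau-1$, respectively. Different residues of $\tau$ thus involve disjoint sets of independent variables. So the regression of $f(t-1-\tau_i)$ uses only $\tau\in J:=\{g,2g,\dots,Hg\}$. For such $\tau$, the variable $c_a(t-\tau-a)$ is visible and $d_l(t-\tau-P)$ is not. We obtain the following description of $\cm W$.
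\begin{itemize}
\item Row $f$ is zero. The rows of the outputs and of the $b_j$ are supported on $J$.
\item In slice $z_0$, row $b_j$ is $\delta\un_{jg}$, row $c_a$ is $\delta\un_a$, and all other rows are zero.
\item In slice $z_i$ with $1\leq i\leq q$, row $c_a$ is $-\delta$ times row $z_0$ shifted by $a$ lags. Row $c_a$ is zero outside slices $z_0,\dots,z_q$.
\item Row $d_l$ is $\delta\un_P$ in slice $z_l$ and is zero in the other slices.
\end{itemize}

\noindent\emph{Step 2: local minimality.}
By the normal equations, each $\bm R_l$ vanishes outside row $f$. By the independence used in Step 1, it also vanishes outside the lags congruent to 1 modulo $g$. The tensor $\cm W$ has no entries in row $f$ or at these lags. This is hypothesis (i) of Lemma \ref{lem:anchor}.

Hypothesis (ii) holds with $J$ as above and $I=\{c_2,\dots,c_{n+1},d_1,\dots,d_v\}$. Indeed, column $a$ of slice $z_0$ is $\delta\un_{c_a}$, and column $P$ of slice $z_l$ is $\delta\un_{d_l}$ for $l\leq v$.

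Slice $w$ of $\cm W$ is zero, and all other slices have $\|\bm R_l\|_\F=O(s)$. As $s\to0$, the norm $\|\cm W\|_\F$ stays bounded and $\lambda_{\min}(\bm\Gamma)$ stays bounded away from zero. Hence \eqref{eq:anchor} holds for small $s$.

\medskip\noindent\emph{Step 3: leading terms of the output rows.}
Fix $1\leq i\leq q$ and put $\xi=f(t-1-\tau_i)$. Let $\bm O_w$ collect the visible values of $w$, and let $\bm O$ collect the other visible variables. Given $\bm O_w$, the values of $f$ remain independent and $\xi$ has variance $1/(1+\eta^2)$. In the regression of $\xi$ on $(\bm O_w,\bm O)$, the coefficient vector of $\bm O$ is therefore
\[
\Cov(\bm O\mid\bm O_w)^{-1}\Cov(\bm O,\xi\mid\bm O_w)=\frac s{1+\eta^2}\{\bm\Omega^{-1}\un+O(s)\}.
\]
Here $\bm\Omega$ is the covariance of $\bm O$ at $s=0$, and $\un$ is the coordinate vector of $z_0(t-\tau_i)$. The coefficient vector of $\bm O_w$ tends to $\eta\un_{\tau_i}/(1+\eta^2)$.

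At $s=0$, regress $z_0(t-\tau_i)$ on the other coordinates of $\bm O$, and let $\sigma_i^2$ be the residual variance. Then $\bm\Omega^{-1}\un$ is $\sigma_i^{-2}$ times the coefficient vector of the residual. The invisible inputs in the equation of $z_0(t-\tau_i)$ are
\[
b_j(t-(H+1-i+j)g),\qquad i\leq j\leq H.
\]
The only other coordinates of $\bm O$ that involve the $j$th of these are the visible variables $z_l(t-(H+1-i+j-h_l)g)$ with $j_l=j$. Each equals $\delta$ times that input plus noise that appears in no other coordinate. Each therefore receives a positive regression coefficient, and no other output receives a nonzero one. When $j_l=i$, the lag is $(H+1-h_l)g\in J$, so the variable is visible.

Divide row $w$ of $\cm W$ by $s^2/(1+\eta^2)$, and rows $z_0,\dots,z_m$ by $s^3/(1+\eta^2)$. These rows then converge as $s\to0$. In slice $z_i$, their limits satisfy
\begin{equation}\label{eq:limit}
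\begin{array}{ll}
\text{row }w: & \eta\un_{\tau_i},\\
\text{row }z_0: & \sigma_i^{-2}\un_{\tau_i},\\
\text{row }z_l,\ j_l=i: & \text{a nonzero multiple of }\un_{(H+1-h_l)g},\\
\text{row }z_l,\ j_l<i: & \bm0.
\end{array}
\end{equation}
Since every $j_l$ is at most $q-2$, we also have $\sigma_i^2=1+\delta^2(H+1-i)$ for $i=q-1,q$.

\medskip\noindent\emph{Step 4: ranks.}
Suppose that a combination of the limiting output rows, with coefficients $\alpha_w,\alpha_0,\dots,\alpha_m$, vanishes in every slice. Slices $z_{q-1}$ and $z_q$ give $\eta\alpha_w+\sigma_i^{-2}\alpha_0=0$ for two different values of $\sigma_i$. Hence $\alpha_w=\alpha_0=0$. Now take $i=q-2,\dots,1$ in turn. In slice $z_i$, the rows with $j_l>i$ already have zero coefficients, and those with $j_l=i$ occupy distinct lags. So $\alpha_l=0$ whenever $j_l=i$.

The output rows of $\cm W_{(2)}$ are thus linearly independent for small $s$. In a vanishing combination of all rows other than $f$, slice $z_0$ forces the coefficients of the $b_j$ and $c_a$ to be zero, and lag $P$ does the same for the $d_l$. This proves the first equality in \eqref{eq:fakeranks}.

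Each row of each slice is supported on one residue class modulo $g$, so the mode-3 space splits over these classes. Class 0 contributes dimension $H$, and class $g-1$ contributes one. For $2\leq a\leq n+1$, class $a$ is spanned by $\un_a$ and the shifted rows $z_0$ of slices $z_1,\dots,z_q$. The latter vanish at lag $a$ and are linearly independent for small $s$, by \eqref{eq:limit}. Class $a$ therefore contributes $q+1$, which proves the second equality.

\medskip\noindent\emph{Step 5: choice of parameters.}
Let $p=\lfloor r/4\rfloor\geq10$ and $q=p-1$. Write $k_3-1=H+np$ with $p\leq H\leq2p-1$ and $n\geq0$. Since $k_3\leq r^2/20\leq p^2+p$, we have $n\leq p-1$. Thus $H+n\leq3p-2$.

Start from $(m,v)=(q,1)$. Raise $m$ in unit steps to $r-2$, and then raise $v$ to $r-1-H-n$. The constraints \eqref{eq:params} hold throughout, because $(q-2)H\geq(p-3)p\geq r$. The number $m+2+H+n+v$ starts at a value at most $4p\leq r$ and ends at $2r-1$. Stop when it equals $k_2$.

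All three bounds in \eqref{eq:trueranks} are then at most $r$. Also $\rank_1(\cm W)\leq m+2\leq k_1$, and \eqref{eq:fakeranks} gives $\rank_2(\cm W)=k_2$ and $\rank_3(\cm W)=k_3$. By Step 2, $\cm W$ is a strict spurious minimizer.

It remains to choose $\eta$, $\delta$ and $s$, in that order. Take $\eta<1/2$ with $\{(1+2\eta)/(1-2\eta)\}^2\leq1+\epsilon$. For small $\delta$ and $s$, the operator norm of $\mathcal A(\zeta)-\bm I$ is at most $2\eta$ on the unit circle, so $\kappa\leq1+\epsilon$. Slice $w$ gives $\Loss(\cm W)\geq\eta^2$. On the other hand,
\[
\Loss(\bm0)=\|\cm W^0\|_\F^2=\eta^2+O(\delta^2+s^2),\qquad\|\cm W\|_\F=O(\delta+s).
\]
Taking $\delta$ small, and then $s$ small, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}(a)]
Consider \eqref{eq:stronga} with small $s>0$. Since $r/5\leq p\leq r/4$, we have $4\leq n\leq5k_3/r+1$. Hence $n\leq6k_3/r$ and $n\leq r/4+1$. The Tucker ranks are at most $(p,n+1,n+p-1)$, and so at most $(r,r,r)$.

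At $s=0$ and $|\zeta|=1$, we have $\mathcal A(\zeta)=\bm I-\un_f\bm u^*$ for a unit vector $\bm u\perp\un_f$. Its extreme singular values are $(\sqrt5\pm1)/2$, so $\mu_{\max}/\mu_{\min}<7$. For small $s$ it follows that $\kappa<7\omega=14\sqrt n<35\sqrt{k_3/r}$.

Let $\cm W$ be the best predictor from rows $c_1,\dots,c_n$ of $\bm X_t$. Its slice $f$ is exact. Its slice $z_i$ has the entry $s/\sqrt n$ at $(c_a,\ell_a+i)$ whenever $\ell_a+i\leq P$, which can fail only for $a=n$. Call the lags $\ell_1,\dots,P$ \emph{long} and the others \emph{short}. Each long lag carries exactly one nonzero entry of $\cm W$, and that entry is alone in its row of its slice. Hence the mode-3 space is spanned by the $k_3$ long lags, and $\cm W\in\Tk$.

The part of $f(t-i)$ left unexplained by these inputs has variance $\nu_i\in[1,1+\omega/n]\subset[1,2]$. The slice $\bm R_{z_i}$ has the entry $s\nu_i$ at $(f,i)$ and the entries $s^2\nu_i$ at $(z_h,i-h)$ for $1\leq h<i$. All other entries of $\cm R$ vanish. In particular $\cm W\neq\cm W^0$.

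Any nearby tensor with $\rank_3\leq k_3$ has slices $(\bm W_l+\bm K_l)(\bm I+\bm C)^\top$. Here $\bm K_l$ is small and supported on long lags, and $\bm C$ is small with short row indices and long column indices. Put $M^2=\sum_l\|\bm W_l\bm C^\top\|_\F^2$, so that $M\geq s\|\bm C\|_\F/\sqrt n$. Let $K_f$ be the Frobenius norm of rows $f$ of all the $\bm K_l$, and let $K_o$ be that of their other rows.

The slice $\bm R_l$ is orthogonal to $\bm K_l$ and to $\bm W_l\bm C^\top$, so \eqref{eq:expand} has no linear term. The inputs at short lags are independent of all entries of $\bm X_t$ at long lags. The quadratic term is therefore
\[
Q=\omega M^2+\sum_l\E\langle\bm K_l,\bm X_t\rangle^2-2\sum_l\langle\bm R_l,\bm K_l\bm C^\top\rangle.
\]
Because $2\ell_1>P$, the entries of $\bm X_t$ at long lags are independent when $s=0$. Their variance is $1+\omega$ in row $f$ and at least one elsewhere. By the Cauchy--Schwarz inequality, row $f$ contributes at most $2sK_f\|\bm C\|_\F\leq\omega K_fM$ to the last sum. The other rows contribute $O(s^2)K_o\|\bm C\|_\F=O(s)K_oM$. Thus
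\[
Q\geq\omega(M-K_f)^2+K_f^2+K_o^2-O(s)(M^2+K_f^2+K_o^2).
\]
For small $s$, the form $Q$ is positive definite, and $\cm W$ is a strict local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}(b)]
The process \eqref{eq:strongb} has Tucker ranks at most $(m,n+1,r)$. It also has $N=k_2+1$ and $P\leq k_3$. For $\bm\alpha\in\R^m$ and $\bm\beta\in\R^n$, consider prediction from the last $P$ values of the $k_2$ series
\begin{equation}\label{eq:chart}
z_i+\alpha_if\quad(1\leq i\leq m),\qquad c_a+s\beta_af\quad(1\leq a\leq n).
\end{equation}
For $s>0$, the pairs $(\bm\alpha,\bm\beta)$ parametrize an open set of hyperplanes in $\R^N$. The least possible contribution of slice $z_m$ to $\Loss$ is $s^2\varphi_s(\bm\alpha,\bm\beta)$, where $\varphi_s$ is the residual variance of
\[
f(t-P)-\sum_a\beta_af(t-P+a)
\]
given these predictors. The function $\varphi$ is smooth in $(s,\bm\alpha,\bm\beta)$, including at $s=0$, because the predictors have a nonsingular covariance matrix. We claim that $\varphi_0$ has a positive value, zero gradient and positive definite Hessian at the origin.

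Set $s=0$. Let $\bm O$ be $\bm X_t$ without row $f$, and write $f(t-P)=\langle\bm G,\bm O\rangle+\xi$, where $\xi$ is independent of $\bm O$ and has variance $\nu>0$. The entries of $\bm O$ that involve $f(t-P)$ are $z_i(t-i)$ for $i<m$, each with loading $2r$. Their noises are independent and have unit variance, except that $z_{m-1}(t-m+1)$ also contains the unobserved input $c_1(t-m+1-P)$. This input appears in just one other entry, $z_m(t-m)$.

After subtracting observed inputs from $z_m(t-m)$, the noise covariance of this pair is $\left(\begin{smallmatrix}2&1\\1&u\end{smallmatrix}\right)$ with $2\leq u\leq r$. The regression coefficients equal $\nu$ times the inverse noise covariance applied to the loadings. Hence row $z_i$ of $\bm G$ is $g_i\un_i$, where
\[
g_i=2r\nu\quad(i\leq m-2),\qquad g_{m-1}=\frac{2r\nu u}{2u-1},\qquad g_m=-\frac{2r\nu}{2u-1}.
\]
In particular $|g_i|>\nu$ for all $i$. Moreover, $\Cov(\xi,f(t-\tau))=\nu1_{\{\tau=P\}}$.

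Now apply the coefficients $\bm G+\bm K$ to the predictors \eqref{eq:chart}. The variables $f(t-1),\dots,f(t-m)$ are independent of $\bm O$ and of all $f(t-P+a)$, since $P=2r$. To second order in $(\bm K,\bm\alpha,\bm\beta)$, the squared error is therefore
\[
\nu+\sum_{i=1}^mg_i^2\alpha_i^2+Q_1(\bm K,\bm\beta)-2\nu\sum_{i=1}^m\alpha_i\bm K(z_i,P),
\]
where $Q_1=\E\{\langle\bm K,\bm O\rangle+\sum_a\beta_af(t-P+a)\}^2$ is positive definite. The innovation of $z_i(t-P)$ enters no other variable, so $Q_1\geq\sum_i\bm K(z_i,P)^2$. Since $|g_i|>\nu$, the whole quadratic term is positive definite. Minimizing over $\bm K$ proves the claim.

By the implicit function theorem, we can fix $s>0$ for which $\varphi_s$ has a local minimum with positive value and positive definite Hessian. Multiply the series $z_m$ by a constant $D$. This preserves Conditions \ref{c1}--\ref{c2}, the Tucker ranks and the available spaces of predictors. The least total loss on the hyperplane indexed by $(\bm\alpha,\bm\beta)$ becomes $D^2s^2\varphi_s+\psi$, where $\psi\geq0$ is smooth and does not depend on $D$. For large $D$, the implicit function theorem again gives a strict local minimum with positive value.

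Let $\cm W$ be the unique best predictor on that hyperplane. Its input slices vanish, so $\rank_1(\cm W)\leq m$ and $\cm W\in\Tk$. Its mode-2 space is the whole hyperplane. Otherwise $\cm W$ would also be available on other hyperplanes arbitrarily nearby, contradicting strictness. Every nearby tensor in $\Tk$ therefore has a nearby hyperplane as its mode-2 space, and $\cm W$ is a strict spurious minimizer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose a compact neighborhood of $\cm W$ in $\Tk$ on which $\cm W$ is the only minimizer of $\Loss$. Let $\widetilde{\cm W}_T$ minimize $\Loss_T$ on this neighborhood. By the ergodic theorem, the coefficients of the quadratic $\Loss_T$ converge almost surely to those of $\operatorname{tr}\bm\Sigma+\Loss$. Hence $\widetilde{\cm W}_T\to\cm W$, and $\widetilde{\cm W}_T$ is eventually a local minimizer on $\Tk$.

Any factorization of $\widetilde{\cm W}_T$ is then a local minimizer of a polynomial in the weights. Every local minimizer of a real analytic function is a Lyapunov stable equilibrium of its gradient flow \citep{absil2006}. This gives the last assertion.
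\end{proof}

\subsection{Three Auxiliary Lemmas}

The first lemma is where the upper bound uses the autoregressive structure. It splits the process into a low-dimensional dynamic part and independent white noise. Related splittings are used for dimension reduction by \citet{cubadda2022}.

\begin{lemma}[Confinement of local minimizers]\label{lem:confine}
Assume Conditions \ref{c1}--\ref{c2}. Let $E_i$ be the mode-$i$ space of $\cm W^0$, and let $F=E_2+\bm\Sigma^{-1}E_1$. If $\cm W$ is a local minimizer of $\Loss$ on $\Tk$, or is represented by a local minimizer in the weights, then $\cm W\in E_1\otimes F\otimes\R^P$.
\end{lemma}

\begin{proof}
Let $F^\circ=\{\bm v:\bm\Sigma\bm v\perp F\}$, so that $\R^N=F\oplus F^\circ$. Take $\bm v\in F^\circ$. Then $\bm v\perp E_1$, which gives $\bm v^\top\bm y_t=\bm v^\top\bm e_t$. Also $\bm\Sigma\bm v\perp E_2$, which gives $\bm A_i\bm\Sigma\bm v=\bm0$ for all $i$.

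Write $\bm y_t=\sum_{j\geq0}\bm\Psi_j\bm e_{t-j}$, where $\bm\Psi_0=\bm I$ and $\bm\Psi_j=\sum_{i=1}^{\min(j,P)}\bm\Psi_{j-i}\bm A_i$. Then $\bm\Psi_j\bm\Sigma\bm v=\bm0$ for $j\geq1$. For $\bm u\in F$ and all $t,t'$, it follows that
\begin{equation}\label{eq:orth}
\Cov(\bm u^\top\bm y_t,\bm v^\top\bm y_{t'})=1_{\{t=t'\}}\bm u^\top\bm\Sigma\bm v=0.
\end{equation}

Let $\bm Q_1$ be the orthogonal projector onto $E_1^\perp$, and let $\bm Q_2$ be the projector onto $F^\circ$ along $F$. For $i=1,2$,
\[
\Loss(\cm W\times_i(\bm I-\theta\bm Q_i))=\Loss(\cm W\times_i(\bm I-\bm Q_i))+(1-\theta)^2\|\cm W\times_i\bm Q_i\|_\Gamma^2.
\]
For $i=1$ this holds because all slices are weighted by the same $\bm\Gamma$. For $i=2$ it follows from \eqref{eq:orth}. The path stays in $\Tk$ and is obtained by replacing $\bm U_i$ with $(\bm I-\theta\bm Q_i)\bm U_i$. Local minimality at $\theta=0$ forces $\cm W\times_i\bm Q_i=\bm0$.
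\end{proof}

The threshold in the second lemma is due to \citet{zhang2022}, who treated positive semidefinite matrices. We include a short proof of the rectangular version used above.

\begin{lemma}[Rank-constrained matrices]\label{lem:matrix}
Let $\mathcal H$ be a positive definite operator on a space of real matrices of a fixed size, with condition number at most $\kappa$. Suppose that $\rank(\bm Z)\leq r$, $1\leq r\leq k$ and $\kappa<1+2\sqrt{k/r}$. Then $\bm Z$ is the only local minimizer of $\langle\bm Y-\bm Z,\mathcal H(\bm Y-\bm Z)\rangle$ over $\rank(\bm Y)\leq k$.
\end{lemma}

\begin{proof}
Scale $\mathcal H$ so that its spectrum lies in $[1/\kappa,1]$. Let $\bm Y$ be a local minimizer, and suppose that $\bm S=\mathcal H(\bm Z-\bm Y)\neq\bm0$. Then $\rank(\bm Y)=k$, since otherwise a rank-one step would lower the objective. Multiplying $\bm Y$ on either side by matrices near the identity shows that $\bm S\bm Y^\top=\bm0$ and $\bm Y^\top\bm S=\bm0$.

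Let $\sigma\bm u\bm v^\top$ be the smallest nonzero singular component of $\bm Y$, and let $\rho\bm a\bm c^\top$ be the largest one of $\bm S$. Replacing the former by $\sigma(\bm u+\theta\bm a)(\bm v+\theta\bm c)^\top$ changes the objective by at most $2\sigma(\sigma-\rho)\theta^2+O(\theta^4)$. Hence $\sigma\geq\rho$.

Put $b=(\kappa-1)/2$, so that $b^2<k/r$. Since $\mathcal H^{-1}$ has spectrum in $[1,1+2b]$,
\begin{equation}\label{eq:ball}
\|\bm Z-\bm Y-(1+b)\bm S\|_\F^2\leq b^2\|\bm S\|_\F^2.
\end{equation}
The nonzero singular values of $\bm Y+(1+b)\bm S$ are those of its two summands. A best rank-$r$ approximation keeps the $j$ largest of the second summand, for some $0\leq j\leq r$. It discards $k-r+j\geq jk/r$ singular values of $\bm Y$. By the Eckart--Young theorem, the left side of \eqref{eq:ball} is at least
\[
\frac{jk}r\rho^2+(1+b)^2\sum_{i>j}\sigma_i(\bm S)^2>b^2\Big\{j\rho^2+\sum_{i>j}\sigma_i(\bm S)^2\Big\}\geq b^2\|\bm S\|_\F^2,
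\]
which is a contradiction.
\end{proof}

\begin{lemma}[A criterion for strict local minimality]\label{lem:anchor}
Let $\cm W$ have mode-2 space $U$ of dimension $k_2$, mode-3 space $V$ of dimension $k_3$, and residual tensor $\cm R$. Let $I$ be a set of series, $J$ a set of lags, and $\delta>0$. Suppose that:
\begin{itemize}
\item[(i)] the columns of every $\bm R_l$ are orthogonal to $U$, and its rows are orthogonal to $V$;
\item[(ii)] $\delta\un_i$ is a column of some slice of $\cm W$ for each $i\in I$, $\delta\un_j$ is a row of some slice for each $j\in J$, and $\bm W_l(i,j)=0$ whenever $i\notin I$ and $j\notin J$.
\end{itemize}
If, in addition,
\begin{equation}\label{eq:anchor}
\theta:=\Big(\sum_{l:\,\bm W_l\neq\bm0}\|\bm R_l\|_\F^2\Big)^{1/2}\Big(\frac2\delta+\frac{\|\cm W\|_\F}{\delta^2}\Big)<\lambda_{\min}(\bm\Gamma),
\end{equation}
then $\cm W$ is a strict local minimizer of $\Loss$ among tensors with $\rank_2\leq k_2$ and $\rank_3\leq k_3$.
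\end{lemma}

\begin{proof}
A nearby tensor in this set has ranks exactly $k_2$ and $k_3$ in the last two modes, and its mode spaces are graphs over $U$ and $V$. Its slices can thus be written as
\[
(\bm I+\bm B)(\bm W_l+\bm K_l)(\bm I+\bm C)^\top,\qquad\bm K_l\in U\otimes V,
\]
with $\bm B$, $\bm C$ and $\bm K_l$ small. Here $\bm B$ maps $U$ into $U^\perp$ and vanishes on $U^\perp$, and $\bm C$ does the same for $V$. Put
\[
\beta^2=\sum_l\|\bm B\bm W_l\|_\F^2,\qquad\gamma^2=\sum_l\|\bm W_l\bm C^\top\|_\F^2,\qquad K^2=\sum_l\|\bm K_l\|_\F^2.
\]
Then $\beta$ and $\gamma$ are norms of $\bm B$ and $\bm C$. The first-order perturbations $\bm B\bm W_l$, $\bm W_l\bm C^\top$ and $\bm K_l$ are mutually orthogonal. By (i) and \eqref{eq:expand}, the loss increases by at least
\begin{equation}\label{eq:second}
\lambda_{\min}(\bm\Gamma)(\beta^2+\gamma^2+K^2)-2\sum_l\langle\bm R_l,\bm B\bm W_l\bm C^\top\rangle+O\big((\beta+\gamma+K)^3\big).
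\end{equation}

Let $\bm P_I$ and $\bm P_J$ be the coordinate projectors. Hypothesis (ii) gives $\|\bm B\bm P_I\|_\F\leq\beta/\delta$, $\|\bm C\bm P_J\|_\F\leq\gamma/\delta$ and
\[
\bm W_l=\bm W_l\bm P_J+\bm P_I\bm W_l-\bm P_I\bm W_l\bm P_J.
\]
Consequently
\[
\Big(\sum_l\|\bm B\bm W_l\bm C^\top\|_\F^2\Big)^{1/2}\leq\Big(\frac2\delta+\frac{\|\cm W\|_\F}{\delta^2}\Big)\beta\gamma.
\]
Slices with $\bm W_l=\bm0$ do not contribute to the middle term of \eqref{eq:second}. That term is therefore at most $2\theta\beta\gamma\leq\theta(\beta^2+\gamma^2)$ in absolute value. By \eqref{eq:anchor}, the increase is positive for every sufficiently small nonzero perturbation.
\end{proof}

\end{document}
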